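# The Exact Stability Exponent of Vector Almost-Supermartingales with Stationary Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study $\mathbb R^p_+$-valued processes that satisfy $\mathbb E_t[X_{t+1}]\le A_tX_t+Y_t-Z_t$, where the non-negative matrices $A_t$ are driven by a stationary ergodic environment that the filtration does not anticipate, and $\mathbb E\log^+\|A_0\|<\infty$. Stability is not decided by the Lyapunov exponent $\lambda$ of the matrices. The largest almost sure growth rate of an unforced solution is a number $\Gamma\in[\lambda,\lambda+\log p]$, for which we give a variational formula. All unforced solutions tend to zero if and only if $\Gamma<0$. For non-zero matrices driven by a finite ergodic Markov chain, with $\Gamma<0$, we find the critical power $\kappa$: convergence on $\{\sum_t\|Y_t\|^s<\infty\}$ holds for $s<\kappa$ and fails for $s>\kappa$. For irreducible i.i.d. matrices with finite $\lambda$ and no zero row or column, $\Gamma=\lambda$ exactly when the matrices become monomial after aggregating coordinates. Applications include a closed-form stability threshold for supermartingales with bounded i.i.d. delays that vanish with positive probability.

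## I. INTRODUCTION

A standard way to analyze a stochastic iterative algorithm is to find a non-negative measure of its error that decreases on average, up to small perturbations. Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration and write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$. The analysis is then completed by the following result.

**Theorem 1 (Robbins and Siegmund [1])** *Let $V_t,\beta_t,y_t,z_t$ be non-negative adapted processes with $\mathbb E_t[V_{t+1}]\le(1+\beta_t)V_t+y_t-z_t$. Almost surely on $\{\sum_t(\beta_t+y_t)<\infty\}$, $V_t$ has a finite limit and $\sum_tz_t<\infty$.*

Algorithms with delays or with several agents have several coupled errors. This led Mahajan, Niculescu, and Vidyasagar [2] to the componentwise inequality

$$\mathbb E_t[X_{t+1}]\le A_tX_t+Y_t-Z_t,\qquad t\ge0,\tag{1}$$

where $X_t,Y_t,Z_t\in\mathbb R^p_+$ and $A_t\in\mathbb R_+^{p\times p}$ are adapted. They gave two sufficient conditions for convergence in terms of infinite matrix products. The first needs deterministic upper bounds on $A_t$ that tend to the identity. The second allows random products, but needs each $A_t$ to be *monomial*, that is, a permutation matrix times a positive diagonal matrix.

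Neither covers the common situation in which $A_t$ mixes the coordinates and depends on the current delay, network, or state of a Markov chain. In that situation, decay of the product is not enough.

**Example 1** Let $J_t$ be i.i.d. and uniform on $\{1,\dots,p\}$, and let $A_t=\rho\mathbf 1e_{J_t}^\top$. Every product of $n$ of these matrices has row sums $\rho^n$. Yet $X_t=(p\rho)^te_{J_t}$ satisfies $\mathbb E_t[X_{t+1}]=A_tX_t$, and it diverges when $\rho>1/p$.

The reason is that $X_{t+1}$ and $A_{t+1}$ are revealed together, so each coordinate can place a fair bet on the next matrix. We determine exactly what such bets can gain. We assume that the matrices are driven by a stationary ergodic environment that the filtration does not anticipate, and that $\mathbb E\log^+\|A_0\|<\infty$.

- Theorem 2 identifies the largest growth rate $\Gamma$ of solutions with $Y=Z=0$. All such solutions tend to zero if and only if $\Gamma<0$.
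- Theorem 3 concerns non-zero matrices driven by a finite ergodic Markov chain. When $\Gamma<0$, it gives both conclusions of Theorem 1 on $\{\sum_t\|Y_t\|^s<\infty\}$ for small $s$, and it finds the critical $s$.
- Theorem 4 concerns irreducible i.i.d. matrices with no zero row or column and a finite Lyapunov exponent. That exponent equals $\Gamma$ exactly when the matrices are monomial up to aggregation. In this class, the monomial hypothesis of [2] is therefore essentially necessary for the product to determine the growth rate.

Scalar variants of Theorem 1 are surveyed in [3], and recent extensions include [4], [5]. MacQueen [6] studied autoregressive martingales with constant coefficients. For the equation $X_{t+1}=A_tX_t+Y_t$, which has no conditional expectation, the roles of the Lyapunov exponent and of a critical moment are classical [7]–[9]. Theorems 2 and 3 are counterparts of that theory for (1).

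We borrow several ideas. An entropy formula for the Lyapunov exponent of positive matrices appears in [10]. That information equals the growth gained by betting is due to Kelly [11]; see [12] for causal versions. Bounds on Lyapunov exponents by constant positive weights are studied in [13]. Adapted weights and solutions of (1) are related as the paths and dual paths of a stochastic von Neumann–Gale model, where such duality is established under boundedness and primitivity hypotheses [14]. To our knowledge, the formula for $\Gamma$, Theorems 3 and 4, and the delay threshold in Sec. IV are new.

Sec. II collects the known results that we use. Sec. III contains the main theorems, and Sec. IV applies them.

## II. REVIEW OF PRODUCTS OF RANDOM MATRICES

For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. We write $[p]=\{1,\dots,p\}$. Let $\{B_t\}$ be stationary ergodic matrices with $\mathbb E\log^+\|B_0\|<\infty$.

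**(P1)** Almost surely, $\frac1n\log\|B_{n-1}\cdots B_0\|$ converges to $\lim_n\frac1n\mathbb E\log\|B_{n-1}\cdots B_0\|\in[-\infty,\infty)$, the *Lyapunov exponent* [7].

**(P2)** If $B_{n-1}\cdots B_0\to0$ almost surely, then the Lyapunov exponent is strictly negative [9, Lemma 3.4].

A non-negative matrix is *allowable* if it has no zero row or column. A family of non-negative matrices is *irreducible* if the union of their directed graphs is strongly connected.

**(P3)** For a finite irreducible family of allowable matrices, there is a partition $C_1,\dots,C_r$ of $[p]$, possibly with $r=1$, with two properties [15]. Each matrix maps $\mathbb R^{C_a}$ into $\mathbb R^{C_{\pi(a)}}$ for a permutation $\pi$ that depends on the matrix. Some product of the matrices is block diagonal with strictly positive diagonal blocks.

**(P4)** An allowable matrix, possibly rectangular, does not increase Hilbert's projective distance between positive vectors. If its entries lie in $[1/K,K]$, it is a strict contraction with bounded image, with constants that depend only on $K$ [16].

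Next, consider a stationary, irreducible, aperiodic Markov chain on a finite set, with law $\nu_0$. Let $\mathcal V$ be the compact convex set of stationary laws on the sequences that the chain allows. Let $h(\nu)$ be the relative entropy rate of $\nu$ with respect to $\nu_0$.

**(P5)** On $\mathcal V$, $h$ is finite, non-negative, affine, and lower semicontinuous, and it vanishes only at $\nu_0$. If $f_0$ depends on finitely many coordinates and $f_t$ is its shift, then [17, Ch. 8–9]

$$\lim_n\frac1n\log\mathbb E_{\nu_0}\exp\sum_{t=0}^{n-1}f_t=\max_{\nu\in\mathcal V}\{\mathbb E_\nu f_0-h(\nu)\}.$$

We also use Fan's minimax theorem [18].

**(P6)** Let $L$ be real valued on $\mathcal K\times\mathcal U$, where $\mathcal K$ is compact and convex and $\mathcal U$ is convex. If $L$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_{\mathcal K}\inf_{\mathcal U}L=\inf_{\mathcal U}\max_{\mathcal K}L$.

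## III. CONVERGENCE THEOREMS FOR RANDOM COEFFICIENTS

Let $\{S_t\}_{t\in\mathbb Z}$ be a stationary process, called the *environment*. Let $\mathcal G_t=\sigma(S_\tau:\tau\le t)$ and $A_t=A(S_t)\in\mathbb R_+^{p\times p}$. Fix a set $N\subseteq[p]$ of *noisy* coordinates. We assume:

**(A1)** The environment is ergodic and $\mathbb E\log^+\|A_0\|<\infty$.

**(A2)** $\mathcal G_t\subseteq\mathcal F_t$, and $S_{t+1}$ has the same conditional law given $\mathcal F_t$ as given $\mathcal G_t$.

**(A3)** For $j\notin N$, $X_{t+1}(j)$ is $\mathcal F_t$-measurable.

The model of [2] is the case $N=[p]$, in which (A3) is void. Smaller sets $N$ arise when some coordinates only store past values.

A *solution* is a triple $(X,Y,Z)$ satisfying (1), (A2), and (A3), on any filtered probability space that carries the environment. It is *unforced* if $Y=Z=0$. We write $\lambda$ for the Lyapunov exponent of $\{A_t\}$. Below, a *stationary sequence* is one whose $t$-th term is a fixed function of the environment shifted by $t$.

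### A. The stability exponent

Let $\mu_t$ be a stationary sequence of $\mathcal G_t$-measurable probability distributions on $[p]^2$, with marginals

$$q_t(j)=\sum_i\mu_t(i,j),\qquad m_{t+1}(i)=\sum_j\mu_t(i,j).$$

We call $\mu$ a *flow* if

$$\mathbb E[q_t\mid\mathcal G_{t-1}]=m_t.\tag{2}$$

One may think of a hidden path that moves from coordinate $j$ at time $t$ to coordinate $i$ at time $t+1$. Then $m_t$ and $q_t$ are the laws of its position at time $t$ before and after $S_t$ is observed. Define

$$\Psi(\mu)=\mathbb E\sum_{i,j}\mu_0(i,j)\log\frac{A_0(i,j)\,m_1(i)}{\mu_0(i,j)},\qquad I_j(\mu)=\mathbb E\Big[q_0(j)\log\frac{q_0(j)}{m_0(j)}\Big],$$

where terms of zero weight vanish. By (2), $I_j=\mathbb E[q_0(j)\log q_0(j)]-\mathbb E[m_0(j)\log m_0(j)]$. Hence $I_j\ge0$, with equality only if $q_0(j)=m_0(j)$ almost surely. The sum $\sum_jI_j$ is a conditional mutual information and is at most $\log p$. The *stability exponent* is

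$$\Gamma=\sup_{\text{flows }\mu}\Big\{\Psi(\mu)+\sum_{j\in N}I_j(\mu)\Big\}.\tag{3}$$

**Theorem 2** *Under (A1)–(A3), the following hold.*

1) *Every solution satisfies, almost surely,*
$$\limsup_t\tfrac1t\log\|X_t\|\le\max\Big\{\Gamma,\ \limsup_t\tfrac1t\log\|Y_t\|\Big\}.$$
2) *Some unforced solution satisfies $\frac1t\log\|X_t\|\to\Gamma$ almost surely.*
3) *All unforced solutions tend to zero almost surely if and only if $\Gamma<0$. In that case, every solution tends to zero in probability on the event $\{Y_t\to0\}$.*
4) *$\lambda=\max_\mu\Psi(\mu)$, and $\lambda\le\Gamma\le\lambda+\log p$.*

Example 1 attains the upper bound in 4). The proof rests on two lemmas, neither of which uses ergodicity.

A *weight pair* consists of stationary sequences $v_t,w_t\in\mathbb R^p_+$, with entries bounded above and away from zero, such that:

- $v_t$ is $\mathcal G_{t-1}$-measurable and $w_t$ is $\mathcal G_t$-measurable;
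- $\mathbb E[w_t\mid\mathcal G_{t-1}]\le v_t$, and $w_t(j)=v_t(j)$ for $j\in N$.

Its *cost* is

$$c_t=\max_j\frac{(A_t^\top v_{t+1})(j)}{w_t(j)}.$$

**Lemma 1** *The supremum in (3) is attained, and $\Gamma=\inf\mathbb E\log c_0$, where the infimum is over all weight pairs.*

PROOF First suppose that all entries of $A_0$ are at least some $\varepsilon>0$. Let $\mathcal K$ be the set of all $\mathcal G_0$-measurable random distributions $\mu_0$ on $[p]^2$, without the constraint (2). It is convex and weakly compact in $L^2$.

Write $v_t=e^{u_t}$ and $w_t=e^{u_t+b_t}$ componentwise. The constraints on $b$ are $\mathbb E[e^{b_0(j)}\mid\mathcal G_{-1}]\le1$ for all $j$, and $b_0(j)=0$ for $j\in N$. So the pairs $(u,b)$ form a convex set. Define

$$L(\mu;u,b)=\mathbb E\sum_{i,j}\mu_0(i,j)\Big[\log\frac{A_0(i,j)\,q_0(j)}{\mu_0(i,j)}+u_1(i)-u_0(j)-b_0(j)\Big].$$

This is affine in $(u,b)$. It is concave in $\mu$ because conditional entropy is concave. It is norm continuous on $\mathcal K$ by dominated convergence, and hence weakly upper semicontinuous. Thus (P6) applies.

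Fix $(u,b)$. By Jensen's inequality, the terms with a given $j$ sum to at most $q_0(j)\log[(A_0^\top v_1)(j)/w_0(j)]$. Equality holds when $\mu_0(i,j)$ is proportional in $i$ to $A_0(i,j)v_1(i)$. Concentrating $q_0$ on a maximizing $j$ gives $\max_\mu L=\mathbb E\log c_0$.

Now fix $\mu$. By stationarity, the terms containing $u$ sum to

$$\mathbb E\big[(m_0-\mathbb E[q_0\mid\mathcal G_{-1}])^\top u_0\big].$$

So $\inf_{u,b}L=-\infty$ unless $\mu$ is a flow. For a flow,

$$L=\Psi(\mu)+\sum_jI_j(\mu)-\sum_{j\notin N}\mathbb E[q_0(j)b_0(j)].$$

The inequality $qb\le q\log(q/m)-q+me^b$ gives $\mathbb E[q_0(j)b_0(j)]\le I_j$. This bound is approached by $e^{b_0(j)}=(q_0(j)+\delta)/(m_0(j)+\delta)$ as $\delta\downarrow0$. Thus $\inf_{u,b}L=\Psi+\sum_{j\in N}I_j$, and (P6) proves the lemma in this case.

In general, apply this to $A+\varepsilon\mathbf 1\mathbf 1^\top$ and let $\varepsilon\downarrow0$. By monotone convergence, the infimum of $\mathbb E\log c_0$ decreases to the corresponding infimum for $A$. The upper semicontinuous functions $\inf_{u,b}L$ decrease to the objective in (3) on flows, and equal $-\infty$ elsewhere. Since $\mathcal K$ is compact, their maxima decrease to the maximum of the limit, which is attained. ■

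**Lemma 2** *Let $\mu$ attain (3). Let $G_t$ be the diagonal matrix whose $j$-th entry is $q_t(j)/m_t(j)$ if $j\in N$ and $m_t(j)>0$, and is $1$ otherwise. Then*

$$X_0^*=\mathbf 1,\qquad X^*_{t+1}=G_{t+1}A_tX^*_t\tag{4}$$

*is an unforced solution for $\mathcal F_t=\mathcal G_t$, with equality in (1), and $\mathbb E\log\|X_n^*\|\ge n\Gamma$ for all $n\ge1$.*

PROOF By (2), $\mathbb E[G_{t+1}\mid\mathcal G_t]=I$, which gives the first claim.

Put $R_t(i,j)=\mu_t(i,j)/m_{t+1}(i)$, taking the row to be uniform when $m_{t+1}(i)=0$. Given the environment, draw $\sigma_n$ from $q_n$. Then, for $t=n-1,\dots,0$, draw $\sigma_t$ from $R_t(\sigma_{t+1},\cdot)$.

Suppose that $\sigma_{t+1}$ has law $q_{t+1}$ given $\mathcal G_{t+1}$. By (2), it has law $m_{t+1}$ given $\mathcal G_t$. Since $R_t$ is $\mathcal G_t$-measurable, $(\sigma_{t+1},\sigma_t)$ has law $\mu_t$ given $\mathcal G_t$, and $\sigma_t$ has law $q_t$. By backward induction, this holds for every $t$.

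The norm $\|X_n^*\|$ is the sum over all paths of the products of the entries of $G_{t+1}A_t$ along the path. Jensen's inequality for the law of $\sigma$, together with $q_n(\sigma_n)\le1$, gives

$$\mathbb E\log\|X_n^*\|\ge\sum_{t=0}^{n-1}\mathbb E\Big[\log\frac{A_t(\sigma_{t+1},\sigma_t)}{R_t(\sigma_{t+1},\sigma_t)}+\log G_{t+1}(\sigma_{t+1},\sigma_{t+1})\Big].$$

Each summand equals $\Psi(\mu)+\sum_{j\in N}I_j(\mu)=\Gamma$. ■

PROOF OF THEOREM 2 Take a solution and a weight pair, and put $V_t=w_t^\top X_t$ and $y_t=v_{t+1}^\top Y_t$. For $j\in N$, $w_{t+1}(j)=v_{t+1}(j)$ is $\mathcal F_t$-measurable. For $j\notin N$, $X_{t+1}(j)$ is $\mathcal F_t$-measurable, and $\mathbb E_t[w_{t+1}(j)]\le v_{t+1}(j)$ by (A2). Therefore

$$\mathbb E_t[V_{t+1}]\le v_{t+1}^\top\mathbb E_t[X_{t+1}]\le c_tV_t+y_t.\tag{5}$$

*Part 1.* Fix a rational $\gamma>\Gamma$. By Lemma 1, there are a weight pair and an $\varepsilon>0$ with $\mathbb E\log(c_0+\varepsilon)=\gamma$. By the ergodic theorem, $\Pi_t=\prod_{0\le\tau<t}(c_\tau+\varepsilon)$ equals $e^{\gamma t+o(t)}$. By (5),

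$$\mathbb E_t[V_{t+1}/\Pi_{t+1}]\le V_t/\Pi_t+y_t/\Pi_{t+1}.$$

On $\{\limsup\frac1t\log\|Y_t\|<\gamma\}$ the last term is summable, so Theorem 1 shows that $V_t/\Pi_t$ is bounded there. Since $V_t$ is comparable to $\|X_t\|$, part 1 follows.

*Part 2.* Since $\mathbb E\|G_1\|=p$, (P1) applies to $B_t=G_{t+1}A_t$. Also, $\|X_n^*\|=\|B_{n-1}\cdots B_0\|$. The Lyapunov exponent of $\{B_t\}$ is at least $\Gamma$ by Lemma 2 and at most $\Gamma$ by part 1.

*Part 3.* If $\Gamma<0$, unforced solutions tend to zero by part 1. If $X_t^*\to0$ almost surely, then $\Gamma<0$ by (P2).

For the last claim, choose a weight pair with $\mathbb E\log c_0<0$. Put $y_{-1}=V_0$, $\xi_0=1$, and $\xi_{t+1}=V_{t+1}/(c_tV_t+y_t)$, with $0/0=1$. Then $\mathbb E_t[\xi_{t+1}]\le1$, and

$$V_t=\sum_{a=-1}^{t-1}y_a\,\Xi_{a,t}\,C_{a,t},\qquad\Xi_{a,t}=\prod_{a<\tau\le t}\xi_\tau,\quad C_{a,t}=\prod_{a<\tau<t}c_\tau.\tag{6}$$

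Since $\mathbb E\,\Xi_{a,t}\le1$, Markov's inequality shows that, outside an event of probability at most $2/K$,

$$V_t\le K\sum_{k=1}^{t+1}y_{t-k}\,k^2C_{t-k,t}.$$

The sequence $(k^2C_{t-k,t})_{k\ge1}$ is almost surely summable, and its law does not depend on $t$. On $\{Y_t\to0\}$, the sequence $y$ is bounded and $y_{t-k}\to0$ for each $k$. So the sum tends to zero in probability on that event. As $K$ is arbitrary, so does $V_t$.

*Part 4.* For $N=\emptyset$ we have $G_t=I$, so part 2 gives $\lambda=\max\Psi$. The bounds follow from $0\le\sum_{j\in N}I_j\le\log p$. ■

**Remark 1** When $N=[p]$, the proof does not use the second half of (A2). Theorem 2 then holds for every filtration with $\mathcal G_t\subseteq\mathcal F_t$.

### B. The critical summability of the perturbation

We say that *convergence holds with power $s$* if every solution satisfies $X_t\to0$ and $\sum_t\|Z_t\|<\infty$, almost surely on

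$$\Omega_s=\Big\{\sum_t\|Y_t\|^s<\infty\Big\}.$$

We assume:

**(A4)** The environment is an irreducible aperiodic Markov chain on a finite set, and $A(x)\ne0$ for every state $x$.

For $\nu\in\mathcal V$, let $\Gamma(\nu)$ be the value of (3) when the environment has law $\nu$. Thus $\Gamma=\Gamma(\nu_0)$.

**Theorem 3** *Under (A2)–(A4), the following hold.*

1) *Convergence holds with some power $s>0$ if and only if $\Gamma<0$.*
2) *Suppose that $N=[p]$ and $\Gamma<0$. Define*
$$\kappa=\inf\Big\{\frac{h(\nu)}{h(\nu)+\Gamma(\nu)}:\ \nu\in\mathcal V,\ \Gamma(\nu)>0\Big\},\tag{7}$$
*with $\kappa=1$ if the set is empty. Convergence holds with every power $s\in(0,\kappa)$. For every $s>\kappa$, there is a solution with deterministic $Y_t$ such that $\sum_t\|Y_t\|^s<\infty$ and $\limsup_t\|X_t\|=\infty$ almost surely.*

PROOF *Step 1: finite memory suffices.* Given a weight pair, replace $v_0$ by $\mathbb E[v_0\mid S_{-k},\dots,S_{-1}]$ and $w_0$ by $\mathbb E[w_0\mid S_{-k},\dots,S_0]$. By the Markov property, the result is a weight pair. By (A4), its cost lies between positive constants that do not depend on $k$. Martingale convergence then shows that $\mathbb E\log c_0$ tends to its original value as $k\to\infty$. So the infimum in Lemma 1 may be restricted to pairs with finite memory.

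If $N=[p]$, then $w=v$, and it is enough to approximate $v$. This works under every $\nu\in\mathcal V$. Hence

$$\Gamma(\nu)=\inf_u\mathbb E_\nu\log c_0,\tag{8}$$

where $u=\log v_0$ ranges over the linear space of $\mathbb R^p$-valued functions of finitely many past states.

*Step 2: a sufficient condition.* Let $s\in(0,1)$ and $\beta=s/(1-s)$. We claim that convergence holds with power $s$ if some pair with finite memory satisfies

$$\max_{\nu\in\mathcal V}\{\beta\,\mathbb E_\nu\log c_0-h(\nu)\}<0.\tag{9}$$

Use the notation of (6). Apart from a bounded number of bounded factors, $C_{a,t}$ depends only on $S_{a+1},S_{a+2},\dots$. By (A2) and (A4), the law of this sequence given $\mathcal F_a$ is at most a constant times its unconditional law. So (P5) and (9) give constants $K$ and $\eta<1$ with $\mathbb E_a[C_{a,t}^\beta]\le K\eta^{t-a}$. Here $\mathbb E_{-1}$ means $\mathbb E$. By Hölder's inequality,

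$$\mathbb E_a[(\Xi_{a,t}C_{a,t})^s]\le(\mathbb E_a\Xi_{a,t})^s\,(\mathbb E_aC_{a,t}^\beta)^{1-s}\le(K\eta^{t-a})^{1-s}.$$

Thus $W_a=\sum_{t>a}(\Xi_{a,t}C_{a,t})^s$ satisfies $\mathbb E_a[W_a]\le K'$ for a constant $K'$. For every $M$,

$$\mathbb E\sum_{a\ge0}y_a^sW_a\,\mathbb 1\{y_0^s+\dots+y_a^s\le M\}\le K'M.$$

By (6), $\sum_tV_t^s\le\sum_{a\ge-1}y_a^sW_a$, which is therefore finite almost surely on $\Omega_s$. Since $s<1$, both $\|X_t\|$ and $\|Y_t\|$ are summable there. So is $\|Z_t\|$, because $Z_t\le A_tX_t+Y_t$. This proves the claim.

*Step 3: convergence.* If $\Gamma<0$, choose a pair with finite memory and $\mathbb E_{\nu_0}\log c_0<0$. On the compact set $\{\nu:\mathbb E_\nu\log c_0\ge0\}$, $h$ is bounded away from zero. So (9) holds for small $\beta$. The converse in part 1 follows from Theorem 2.

Now let $N=[p]$, $\Gamma<0$, and $0<s<\kappa$. Then $\beta\Gamma(\nu)-h(\nu)<0$ for every $\nu$. This follows from (7) if $\Gamma(\nu)>0$, from $\Gamma<0$ if $\nu=\nu_0$, and from $h(\nu)>0$ otherwise. The function $\log c_0$ is convex in $u$, being a maximum of logarithms of sums of exponentials. By (P6) and (8),

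$$\inf_u\max_\nu\{\beta\,\mathbb E_\nu\log c_0-h(\nu)\}=\max_\nu\{\beta\Gamma(\nu)-h(\nu)\}<0.$$

Hence (9) holds for some $u$.

*Step 4: divergence.* If $s>1$, take $Y_t=\mathbf 1/(t+3)$. Using independent coins, let $X_{t+1}=\log(t+3)\mathbf 1$ with probability $1/((t+3)\log(t+3))$, and let $X_{t+1}=0$ otherwise. This solution is unbounded by the Borel–Cantelli lemma.

Suppose that $\kappa<s\le1$. Choose $\nu$ with $\delta:=s\Gamma(\nu)-(1-s)h(\nu)>0$, and let $X^*$ be the process (4) under $\nu$. Let $\mathcal H_t=\sigma(S_0,\dots,S_t)$, let $L_t$ be the density of $\nu$ with respect to $\nu_0$ on $\mathcal H_t$, and put

$$U_t=L_t\,\mathbb E_\nu[X_t^*\mid\mathcal H_t].$$

By Bayes' rule and the Markov property, $\mathbb E_{\nu_0}[U_{t+1}\mid\mathcal G_t]=A_tU_t$. Also, $U_0\le K\mathbf 1$ for a constant $K$. Jensen's inequality and Lemma 2 give

$$\mathbb E_{\nu_0}\|U_n\|^s\ge\exp\big(s\,\mathbb E_\nu\log\|X_n^*\|-(1-s)\mathbb E_\nu\log L_n\big)\ge e^{\delta n-o(n)}.$$

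On the other hand, $\mathbb E_{\nu_0}\|U_n\|\le e^{O(n)}$, and every atom of $\mathcal H_n$ has probability at least $e^{-O(n)}$. So $\|U_n\|\le e^{O(n)}$. Splitting its values above $1$ into $O(n)$ dyadic ranges gives

$$\sup_{n,\ \theta\ge1}\theta^s\,\mathbb P(\|U_n\|\ge\theta)=\infty.$$

For each $k\ge1$, choose $n_k$ and $\theta_k$ with $\epsilon_k:=\mathbb P(\|U_{n_k}\|\ge\theta_k)\ge k^3\theta_k^{-s}$.

For $k=1,2,\dots$ in turn, run $\lceil1/\epsilon_k\rceil$ trials of type $k$. In a trial that starts at time $a\ge1$, set

$$Y_{a-1}=\frac{Kk}{\theta_k}\mathbf 1,\qquad X_{a+t}=\frac k{\theta_k}U_t(S_a,\dots,S_{a+t}),\quad0\le t\le n_k.$$

All other values of $X$, $Y$, and $Z$ are zero. This is a solution, and $\sum_t\|Y_t\|^s\le2(Kp)^s\sum_kk^{s-3}<\infty$.

Separate the trials by a fixed gap, long enough that the transition probabilities across it are at least half the stationary probabilities. Given all earlier trials, a trial of type $k$ then reaches $\|X\|\ge k$ with probability at least $\epsilon_k/2$. These probabilities have infinite sum. By the conditional Borel–Cantelli lemma, $X$ is almost surely unbounded. ■

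**Remark 2** The power $s=1$ of Theorem 1 cannot be kept in general. Take $p=1$, $N=\{1\}$, and i.i.d. $A_t$ satisfying (A4), with $\mathbb E\log A_0<0$ and $\mathbb EA_0^\beta=1$ for some $\beta>0$. This $\beta$ is Kesten's exponent [8], and (P5) gives $\kappa=\beta/(1+\beta)<1$.

### C. When the product determines the exponent

An *aggregation matrix* is a deterministic $Q\in\mathbb R_+^{r\times p}$ with no zero row and exactly one positive entry in each column. It replaces groups of coordinates by weighted sums. We assume:

**(A5)** The environment is i.i.d., $\lambda>-\infty$, and $A_0$ is almost surely allowable. The zero patterns that $A_0$ takes with positive probability form an irreducible family.

Every invertible non-negative matrix is allowable.

**Theorem 4** *Suppose that (A1) and (A5) hold and $N=[p]$. Then $\Gamma=\lambda$ if and only if there is an aggregation matrix $Q$ such that, almost surely, $QA_0=M_0Q$ with $M_0$ monomial.*

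PROOF Sufficiency follows from the change of variables used in [2]. Let $\Phi_t=M_{t-1}\cdots M_0$. For an unforced solution, every coordinate of $\Phi_t^{-1}QX_t$ is a non-negative supermartingale and hence almost surely bounded. Since $\Phi_tQ=QA_{t-1}\cdots A_0$, it follows that $\|X_t\|=O(\|A_{t-1}\cdots A_0\|)$. So $\Gamma=\lambda$ by Theorem 2.

For necessity, we construct a flow with $\Psi=\lambda$ and examine when its information term vanishes.

*Step 1: Perron vectors.* Apply (P3) to the zero patterns, and let $\pi_t$ be the permutation of blocks induced by $A_t$. For a positive vector $x$, let $\langle x\rangle$ be obtained by rescaling each block to have sum one.

For some $k$ and $K$, with positive probability a product of $k$ consecutive matrices is block diagonal, with the entries of its diagonal blocks in $[1/K,K]$. This occurs infinitely often in both directions of time. By (P4), applied to each block, the limits

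$$x_t=\lim_n\langle A_{t-1}\cdots A_{t-n}\mathbf 1\rangle,\qquad\ell_t=\lim_n\langle A_t^\top\cdots A_{t+n}^\top\mathbf 1\rangle$$

exist and are strictly positive. (For $r=1$, this construction is standard [19].) They satisfy $x_{t+1}=\langle A_tx_t\rangle$ and $\ell_t=\langle A_t^\top\ell_{t+1}\rangle$. The vector $x_t$ is $\mathcal G_{t-1}$-measurable, while $\ell_t$ is independent of $\mathcal G_{t-1}$.

Let $x_t^a$ be the restriction of $x_t$ to $C_a$, and define $\rho_t(a)>0$ by $A_tx_t^a=\rho_t(a)x_{t+1}^{\pi_t(a)}$.

*Step 2: every block has exponent $\lambda$.* The map that shifts the environment and sends $a$ to $\pi_0(a)$ preserves the product of the law of the environment and the uniform law on blocks. The ergodic theorem, applied to $\log\rho_0(a)\le\log\|A_0\|$, shows that

$$\lambda_a=\lim_n\tfrac1n\log\|A_{n-1}\cdots A_0x_0^a\|$$

exists. It is unchanged if $x_0^a$ is replaced by the indicator of $C_a$. So it depends only on $S_0,S_1,\dots$, and $\max_a\lambda_a=\lambda$.

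Let $g(a)=\mathbb P(\lambda_a=\lambda)$. By independence,

$$\mathbb P(\lambda_a=\lambda\mid S_0,\dots,S_{n-1})=g(\pi_{n-1}\circ\dots\circ\pi_0(a)).$$

Thus $g$ is harmonic for an irreducible chain on the blocks, so it is constant. The constant is positive, and Lévy's zero–one law shows that it is $1$.

*Step 3: an optimal flow.* With $\odot$ denoting the componentwise product, define

$$z_t=\tfrac1r\langle\ell_t\odot x_t\rangle,\qquad R_t(i,j)=\frac{A_t(i,j)x_t(j)}{(A_tx_t)(i)}.$$

The matrix $R_t$ is stochastic and $\mathcal G_t$-measurable. On each block, $R_t^\top z_{t+1}$ has mass $1/r$ and is proportional to $x_t\odot A_t^\top\ell_{t+1}$. Hence

$$R_t^\top z_{t+1}=z_t.\tag{10}$$

Put $m_t=\mathbb E[z_t\mid\mathcal G_{t-1}]$ and $\mu_t(i,j)=m_{t+1}(i)R_t(i,j)$. By (10), $q_t=\mathbb E[z_t\mid\mathcal G_t]$, so $\mu$ is a flow. Define

$$f_t=\sum_iz_{t+1}(i)\sum_jR_t(i,j)\log\frac{A_t(i,j)}{R_t(i,j)}.$$

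The inner sums are $\mathcal G_t$-measurable and at most $\log\|A_t\|$, so $\Psi(\mu)=\mathbb Ef_0$. With $\phi_t=\sum_jz_t(j)\log x_t(j)$, (10) gives $f_t=\frac1r\sum_a\log\rho_t(a)+\phi_{t+1}-\phi_t$. Therefore

$$\sum_{t=0}^{n-1}f_t=\frac1r\sum_a\log\|A_{n-1}\cdots A_0x_0^a\|+\phi_n-\phi_0.$$

By stationarity, $\phi_n/n\to0$ in probability. The ergodic theorem and Step 2 now give $\Psi(\mu)=\lambda$.

*Step 4: vanishing information.* Suppose that $\Gamma=\lambda$. By (3), $I_j(\mu)=0$ for all $j$, so $q_t=m_t$. By (10), for every $n\ge0$,

$$\mathbb E[z_0\mid\mathcal G_n]=R_0^\top\cdots R_{n-1}^\top q_n=R_0^\top\cdots R_{n-1}^\top m_n=\mathbb E[z_0\mid\mathcal G_{n-1}].$$

Martingale convergence shows that $z_0$ is $\mathcal G_{-1}$-measurable. So is $\ell_0$, which is determined by $z_0$ and $x_0$. But $\ell_0$ is independent of $\mathcal G_{-1}$, so it equals a constant vector $\ell$.

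Let row $a$ of $Q$ be the restriction of $\ell$ to $C_a$. The identity $\ell=\langle A_0^\top\ell\rangle$ says that row $\pi_0(a)$ of $QA_0$ is a positive multiple of row $a$ of $Q$. ■

**Remark 3** Strictly positive matrices force $r=1$. For them, under the hypotheses of Theorem 4, $\Gamma>\lambda$ unless the matrices share a positive left eigenvector.

## IV. SOME APPLICATIONS

### A. Autoregressive almost supermartingales

Consider the scalar inequality

$$\mathbb E_t[X_{t+1}]\le\sum_{d=0}^Da_d(S_t)X_{t-d}+Y_t-Z_t,\tag{11}$$

with $a_d\ge0$. The vector $(X_t,\dots,X_{t-D})$, indexed by $0,\dots,D$, satisfies (1) with $A_t(0,d)=a_d(S_t)$, $A_t(d+1,d)=1$, and all other entries zero. Only the newest coordinate is noisy, so $N=\{0\}$.

For this $N$, the process (4) shifts the remaining coordinates exactly, so it comes from a solution of (11). Under (A1) and (A2), formula (3) therefore gives the exact exponent of (11).

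### B. Delayed almost supermartingales

Let the environment consist of i.i.d. delays $d_t\in\{0,\dots,D\}$, with $d_t$ adapted and $d_{t+1}$ independent of $\mathcal F_t$. For $\rho>0$, consider

$$\mathbb E_t[X_{t+1}]\le\rho X_{t-d_t}+Y_t-Z_t.\tag{12}$$

**Proposition 1** *Suppose that $\delta=\mathbb P(d_0>0)$ lies in $(0,1)$. The exponent of (12) is*

$$\Gamma=\frac{\log(\rho/\rho^*)}{1+\mathbb Ed_0},\qquad\rho^*=(1+\delta)^{-(1-\delta^2)}\,\delta^{-\delta^2}<1.$$

*Convergence holds with some power $s>0$ if and only if $\rho<\rho^*$.*

PROOF Let $R_t$ be the matrix $A_t$ with $\rho$ replaced by $1$. Each of its rows has a single non-zero entry. So every flow with $\Psi>-\infty$ has $\mu_t(i,j)=m_{t+1}(i)R_t(i,j)$. Iterating (2) gives

$$m_0=\mathbb E[(R_{n-1}\cdots R_0)^\top m_n\mid\mathcal G_{-1}].$$

The probability vector $\pi(k)=\mathbb P(d_0\ge k)/(1+\mathbb Ed_0)$ satisfies $\mathbb E[R_0]^\top\pi=\pi$. Once $D$ consecutive delays have been zero, all rows of the product coincide, and $m_n$ may be replaced by $\pi$. This event has probability tending to one, so $m_0=\pi$. Conversely, $m_t=\pi$ defines a flow.

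For this flow, $\Psi=\pi(0)\log\rho$ and $q_0(0)=\pi(0)(\delta+\mathbb 1\{d_0=0\})$. Hence

$$I_0=\pi(0)\big[(1-\delta^2)\log(1+\delta)+\delta^2\log\delta\big],$$

which is positive because $q_0(0)\ne m_0(0)$. Now apply (3) and part 1 of Theorem 3. ■

The extremal solution is $X_{t+1}=\rho(\delta+\mathbb 1\{d_{t+1}=0\})X_{t-d_t}$. If the delays are $0$ or $1$ with equal probability, then $\rho^*\approx0.877$, and for $\rho=1$ this solution grows at exponential rate approximately $0.087$.

The timing of the delay matters. If $d_t$ is instead independent of $\mathcal F_t$ and is averaged out, as in the time-homogeneous case of [2], the coefficients are constant and the threshold is $\rho=1$.

### C. Averaging over random networks

**Proposition 2** *Let $N=[p]$, and let $A_t=S_t$ be i.i.d. row-stochastic matrices with positive diagonals and irreducible mean. Exactly one of the following holds.*

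1) *There is a deterministic positive vector $z$ with $z^\top A_0=z^\top$ almost surely. For every solution, $z^\top X_t$ converges and $\sum_t\|Z_t\|<\infty$, almost surely on $\Omega_1$.*
2) *Some unforced solution grows exponentially almost surely.*

PROOF If $z$ exists, apply Theorem 1 to $z^\top X_t$. This also excludes 2).

Suppose that 2) fails. Since $\lambda=0$, Theorem 2 gives $\Gamma=0$, and Theorem 4 gives $QA_0=M_0Q$. The positive diagonal forces $M_0$ to be diagonal, so $A_0$ is block diagonal. Irreducibility gives $r=1$. Multiplying by $\mathbf 1$ gives $M_0=1$, so $z=Q^\top$ satisfies 1). ■

For example, suppose that a uniformly chosen agent averages its value with that of a uniformly chosen other agent, who does not update. No such $z$ exists, so case 2) holds, even though the mean matrix is doubly stochastic.

### D. Recursions with a small step size

**Proposition 3** *Let the environment be ergodic, $N=[p]$, and $A_t=I+\alpha H(S_t)$. Suppose that $H$ is bounded with non-negative off-diagonal entries, and that $\mathbb EH(S_0)$ is Hurwitz. Then $\Gamma<0$ for all sufficiently small $\alpha>0$. If (A4) also holds, then $\kappa\ge1-O(\alpha)$.*

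PROOF By Perron–Frobenius theory, there are a positive vector $z$ and an $\eta>0$ with $\mathbb E[H(S_0)]^\top z\le-2\eta z$. Put

$$f_t(j)=\frac{(H(S_t)^\top z)(j)}{z(j)},\qquad\bar f_t=\frac1k\sum_{\tau=0}^{k-1}f_{t-\tau}.$$

By the ergodic theorem, we may fix $k$ so that $F=\max_j\bar f_0(j)$ has $\mathbb EF\le-\eta$.

The vector $\phi_t=\sum_{\tau=1}^{k-1}(1-\tau/k)f_{t-\tau}$ is $\mathcal G_{t-1}$-measurable, and $\phi_{t+1}-\phi_t=f_t-\bar f_t$. Take $v_t(j)=w_t(j)=z(j)e^{-\alpha\phi_t(j)}$. Expanding in $\alpha$ gives $\log c_0=\alpha F+O(\alpha^2)$, uniformly in the environment. By Lemma 1, $\Gamma\le-\alpha\eta+O(\alpha^2)$.

Under (A4), the same weights give $\Gamma(\nu)\le\alpha\mathbb E_\nu F+O(\alpha^2)$ for all $\nu$. For small $\alpha$, $\Gamma(\nu)>0$ therefore implies $\mathbb E_\nu F\ge-\eta/2$. On this compact set, $h$ is at least some $h_0>0$. By (7), $\kappa\ge h_0/(h_0+O(\alpha))$. ■

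## V. CONCLUSION

For stationary ergodic coefficients with a logarithmic moment, the exponent (3) decides whether all unforced vector supermartingales tend to zero. Its formula differs from that of the Lyapunov exponent by an information term that has no scalar analogue. For irreducible allowable i.i.d. matrices with a finite Lyapunov exponent, the two exponents agree only in the monomial case of [2], up to aggregation. For non-zero matrices in a finite ergodic Markov environment, the same formula yields the critical summability of the perturbation.

We have not decided what happens at $s=\kappa$, and we have computed $\kappa$ only when all coordinates are noisy. Convergence to non-zero limits when $\Gamma=0$ also remains to be classified.

## REFERENCES

[1] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

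[2] A. Mahajan, S.-I. Niculescu, and M. Vidyasagar, "A vector almost-supermartingale convergence theorem and its applications," *IEEE Conf. Decision and Control*, 2024.

[3] B. Franci and S. Grammatico, "Convergence of sequences: a survey," arXiv:2111.11374.

[4] M. Neri and T. Powell, "A quantitative Robbins-Siegmund theorem," arXiv:2410.15986.

[5] X. Liu, Z. Xie, and S. Zhang, "Extensions of Robbins-Siegmund theorem with applications in reinforcement learning," arXiv:2509.26442.

[6] J. B. MacQueen, "A linear extension of the martingale convergence theorem," *Ann. Probab.*, vol. 1, 1973.

[7] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

[8] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[9] P. Bougerol and N. Picard, "Strict stationarity of generalized autoregressive processes," *Ann. Probab.*, vol. 20, 1992.

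[10] L. Arnold, V. M. Gundlach, and L. Demetrius, "Evolutionary formalism for products of positive random matrices," *Ann. Appl. Probab.*, vol. 4, 1994.

[11] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, 1956.

[12] H. H. Permuter, Y.-H. Kim, and T. Weissman, "Interpretations of directed information in portfolio theory, data compression, and hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] V. Yu. Protasov and R. M. Jungers, "Lower and upper bounds for the largest Lyapunov exponent of matrices," *Linear Algebra Appl.*, vol. 438, 2013.

[14] I. V. Evstigneev and K. R. Schenk-Hoppé, "Stochastic equilibria in von Neumann–Gale dynamical systems," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

[15] V. Yu. Protasov and A. S. Voynov, "Sets of nonnegative matrices without positive products," *Linear Algebra Appl.*, vol. 437, 2012.

[16] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

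[17] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[18] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[19] H. Hennion, "Limit theorems for products of positive random matrices," *Ann. Probab.*, vol. 25, 1997.
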